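# Exact Repair with Clusters and Separate Nodes: The Capacity for $k=n-1$ and an Additive Approximation for All $(k,d)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed storage systems with $L$ clusters of $R$ nodes and $E$ separate nodes (CSN-DSSs). Each of the $n$ nodes stores $\alpha$ symbols, and any $k$ nodes recover the file. Each of $d$ helpers sends $\beta_I$ symbols inside a cluster or $\beta_C\le\beta_I$ symbols otherwise. The known min-cut formulas for this model concern functional repair. This paper treats exact repair and allows arbitrary, possibly nonlinear, codes. For $k=d=n-1$ we determine the capacity for all $L,R,E,\alpha,\beta_I,\beta_C$. It is the value of a linear program with six constraints, it has an explicit form when $E\le1$, and it is achieved by binary layered codes. For arbitrary $k$ and $d$, we construct codes from multilinear forms that come within $(d-k+2R-1+\min\{E,n-d\})\alpha$ of the capacity. This determines the capacity up to $o(n)\alpha$ whenever $n-k$ and $R$ are $o(n)$. Examples show that the min-cut formula can overestimate the exact-repair capacity by a constant fraction. They also show that intra-cluster bandwidth can raise the exact-repair capacity at points where it has no effect on the min-cut.

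## I. Introduction

A distributed storage system (DSS) pays for reliability with disk space and with the traffic needed to replace failed nodes. Dimakis *et al.* [1] found the optimal balance between the two under *functional repair*, where a newcomer may store different data from the node it replaces. Under *exact repair* the lost data themselves must be restored, so that the code stays fixed over time. Min-cut analysis then gives only an upper bound, which is not tight in general [2].

Storage nodes are usually mounted in racks, and traffic between racks is the scarce resource. Sohn *et al.* [3] computed the functional-repair capacity of equal clusters with distinct intra-cluster and cross-cluster bandwidths. Wang, Wang and Luo [4] allowed a general number of helpers. Wang, Wang, Luo and Shum [5] obtained the capacity after one separate node is added, and left open both the case of several separate nodes and general code constructions. For clusters without separate nodes and $d=n-1$, exact-repair codes were built in [6] at the minimum-bandwidth point and, for a range of bandwidth ratios, at the minimum-storage point. Models in which a helper rack may combine its data before sending are studied in [7], [8]. To our knowledge, the whole exact-repair tradeoff among $\alpha$, $\beta_I$ and $\beta_C$ has not been determined for the models of [3]–[5], even when $k=n-1$.

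More is known for homogeneous DSSs. For $k=d$, layered codes [9] and determinant codes [10] are optimal among linear codes [11], [12]. Tian [13] recently proved that they are optimal among all codes, using conditional copies in the style of [14]. For $k<d$, cascade codes [15] are optimal among linear codes [16], and among all codes when $k=4$ [17]. These results concern one kind of node and one kind of link. A CSN-DSS has two kinds of nodes and four kinds of links, and the budget of each kind must be met separately.

The paper is organized as follows. Section II defines the model and a linear program with value $\Gamma(L,E)$. Section III achieves this value with layered codes. Section IV contains the main result: for $k=d=n-1$, the exact-repair capacity equals $\Gamma(L,E)$ for every number of separate nodes (Theorems 1 and 2). The proof extracts a feasible point of the program from an arbitrary code. It builds on the copying step of [13]. The new ingredient is an inequality for the cluster nodes that holds against any sequence of noisy views of the separate nodes.

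Section V gives explicit tradeoffs for $k=d=n-1$ and $E\le1$ (Theorem 3). Section VI extends the optimal codes to arbitrary helper sets, and determines the capacity for all $k$ and $d$ up to an additive term (Theorem 4). Section VII compares exact and functional repair. The capacity for $k<n-1$ is not determined exactly here.

## II. Preliminaries

### A. The CSN-DSS model under exact repair

We use the topology of [5]. There are $L\ge0$ clusters of $R\ge2$ nodes and $E\ge0$ separate nodes, so $n=LR+E$. The separate nodes form the set $\mathcal E=\{1,\dots,E\}$, and the cluster nodes form $\mathcal C=\{E+1,\dots,n\}$. We assume
$$\max\{k,R-1\}\le d\le n-1,\qquad \beta_I\ge\beta_C\ge0 .$$
Put $\beta_{ij}=\beta_I$ if $i$ and $j$ lie in the same cluster, and $\beta_{ij}=\beta_C$ otherwise.

A **helper set** of a cluster node consists of the other $R-1$ nodes of its cluster and any $d-R+1$ nodes outside it. A helper set of a separate node consists of any $d$ other nodes.

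An **exact-repair code** of scale $\lambda>0$ encodes a file $F$, uniform on a finite set, into contents $W_1,\dots,W_n$ with the following properties.

- $H(W_i)\le\lambda\alpha$, and any $k$ contents determine $F$.
- For every node $j$ and every helper set of $j$, each helper $i$ computes from $W_i$ a message of entropy at most $\lambda\beta_{ij}$. These messages determine $W_j$.

All maps may be nonlinear, and the messages may depend on the helper set. Our constructions meet the budgets as symbol counts, not only as entropies.

### B. Problem formulation

The **exact-repair capacity** $\mathbb C_{\rm ex}$ is the supremum of $H(F)/\lambda$ over all such codes. We write $\mathbb C_{\rm fun}$ for the min-cut capacity studied in [5].

A set of nodes has **type** $(s,t)$ if it contains $s$ cluster nodes and $t$ separate nodes. A set of cluster nodes is **packed** if it consists of complete clusters and at most one incomplete cluster. With $x^+=\max\{x,0\}$, a packed $s$-set has
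$$\binom s2=\sum_{l\ge1}(s-l)^+\ \text{ pairs, of which }\ \chi(s)\triangleq R\sum_{l\ge1}(s-lR)^+\ \text{ are cross-cluster.}\tag{1}$$

For nonnegative weights $y=(y_{s,t})$, with $0\le s\le LR$ and $0\le t\le E$, write $\langle g\rangle=\sum_{s,t}g(s,t)y_{s,t}$. Let $\Gamma(L,E)$ be the maximum of $\langle s+t-1\rangle$ subject to
$$
\begin{aligned}
\langle s\rangle&\le LR\alpha, &&\text{(2a)}\\
\langle t\rangle&\le E\alpha, &&\text{(2b)}\\
\big\langle\tbinom s2\big\rangle&\le L\tbinom R2\beta_I+\tbinom L2R^2\beta_C, &&\text{(2c)}\\
\langle\chi(s)\rangle&\le\tbinom L2R^2\beta_C, &&\text{(2d)}\\
\langle st\rangle&\le LRE\beta_C, &&\text{(2e)}\\
\big\langle\tbinom t2\big\rangle&\le\tbinom E2\beta_C. &&\text{(2f)}
\end{aligned}
$$
The parameters $R,\alpha,\beta_I,\beta_C$ are fixed throughout and omitted from the notation. Every optimal solution has $y_{0,0}=0$.

### C. Terminologies and definitions

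**Repair system.** A repair system is a family of finite random variables $W_i$ and $S_{ij}$ ($i\ne j$) such that $S_{ij}$ is a function of $W_i$, and $W_j$ is a function of $(S_{ij})_{i\ne j}$. No uniformity is assumed. We write $W=(W_1,\dots,W_n)$, $W_P=(W_i)_{i\in P}$ and $S_{Pj}=(S_{ij})_{i\in P}$. The **redundancy** of the system is
$$N\triangleq\sum_{i=1}^nH(W_i)-H(W).$$

**Observation.** An observation $X=(X_i)_{i\in P}$ of a node set $P$ is obtained by passing each $W_i$ through its own channel with a finite output alphabet. All channels act independently given $W$. For $j\notin P$, define
$$D(X)\triangleq\sum_{i\in P}H(W_i|X_i)-H(W_P|X,W_{P^c}),$$
$$\rho_j(X)\triangleq\sum_{i\in P}H(S_{ij}|X_i)-H(S_{Pj}|X,W_{P^c}).$$
Both quantities are nonnegative by subadditivity. Both vanish when $P=\emptyset$ or $X=W_P$. Moreover,
$$D(X)\le N.\tag{3}$$
To see this, extend $X$ by setting $X_i=W_i$ for $i\notin P$. Independence of the channels gives
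$$N-D(X)=\sum_{i=1}^nI(W_i;X_i)-I(W;X_1,\dots,X_n)=\sum_{i=1}^nH(X_i)-H(X_1,\dots,X_n)\ge0 .$$

**Refinement.** Let $P$ and $J$ be disjoint node sets with observations $X$ and $Y$, and let $O$ be the set of remaining nodes. For $j\in J$, put
$$\Omega_j=\big(X,\ Y,\ W_O,\ (W_i)_{i\in J,\,i>j}\big).$$
The **refinement of $Y$ against $X$** is the observation $Y'$ of $J$ whose channel at node $j$ is the conditional law of $\Omega_j$ given $W_j$. Thus
$$(W_j,Y'_j)\text{ and }(W_j,\Omega_j)\text{ have the same distribution.}\tag{4}$$

**Lemma 1.** *Let $Y'$ be the refinement of $Y$ against $X$. For $i\in J$ and $j\ne i$, put $\Delta_{ij}=H(S_{ij}|Y_i)-H(S_{ij}|Y'_i)$.*

*(a) With $(X,Y)$ regarded as an observation of $P\cup J$,*
$$\sum_{j\in J}\big[H(W_j|Y_j)-H(W_j|Y'_j)\big]=D(X,Y)-D(X).$$

*(b) For $j\in J$,*
$$H(W_j|Y'_j)\le\rho_j(X)+\sum_{i\in J,\,i<j}\Delta_{ij}.$$

*(c) If $P=\emptyset$ and $j\notin J$, then $\rho_j(Y)\le\sum_{i\in J}\Delta_{ij}$.*

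*Proof.* All three parts follow from (4) and the chain rule, taken in decreasing node order. The details are in Appendix A. ∎

**Remark 1.** For $P=\emptyset$, the refinement is a form of Tian's conditional copy. Parts (a) and (b) then correspond to [13, Lemmas 1 and 2], which draw on the ordered repair bound of [12]. The external observation $X$ and part (c) are what connect the two kinds of nodes.

## III. Layered codes for the CSN-DSS model

A **layer** on a nonempty node set $T$ consists of $|T|-1$ file bits and their parity, stored one per node of $T$ [9]. A lost bit is the sum of the other bits in its layer.

Suppose that we place $\lfloor\lambda x_T\rfloor$ independent layers on each set $T$, where the weights $x_T\ge0$ satisfy
$$\sum_{T\ni i}x_T\le\alpha,\qquad\sum_{T\ni i,j}x_T\le\beta_{ij}\qquad(i\ne j).\tag{5}$$
This is an exact-repair code for $k=d=n-1$. As $\lambda\to\infty$, its normalized file size tends to $\sum_T(|T|-1)x_T$. We call the two sums in (5) the **loads** of node $i$ and of the pair $\{i,j\}$.

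**Proposition 1.** *There are weights satisfying (5) with $\sum_T(|T|-1)x_T=\Gamma(L,E)$.*

*Proof.* Let $y$ be optimal in (2), and fix $\mu\in[0,1]$. We spread the weight $y_{s,t}$ over the sets of type $(s,t)$ according to the following law. The $t$ separate nodes are chosen uniformly. Independently, with probability $\mu$ the $s$ cluster nodes form a uniformly chosen packed set, and otherwise they form a uniformly chosen $s$-set.

The resulting weights have the required objective value. They are invariant under permutations of the clusters, of the nodes in a cluster, and of the separate nodes. Hence (2a) and (2b) bound all node loads, and (2e) and (2f) bound the loads of all pairs that contain a separate node.

Let $c_I(\mu)$ and $c_C(\mu)$ be the loads of an intra-cluster pair and of a cross-cluster pair of cluster nodes. By (2c),
$$L\tbinom R2c_I(\mu)+\tbinom L2R^2c_C(\mu)\le L\tbinom R2\beta_I+\tbinom L2R^2\beta_C\tag{6}$$
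for every $\mu$. This settles the case $L\le1$.

For $L\ge2$ we have $c_I(0)=c_C(0)$, and (2d) gives $c_C(1)\le\beta_C$. If $c_C(0)\le\beta_C$, then $\mu=0$ works because $\beta_C\le\beta_I$. Otherwise we choose $\mu$ with $c_C(\mu)=\beta_C$, and (6) gives $c_I(\mu)\le\beta_I$. ∎

## IV. The capacity of CSN-DSSs with $k=d=n-1$

We now show that no code does better. Lemma 2 produces $E$ observations of the separate nodes. Lemma 3 tests the cluster nodes against these observations. Lemma 4 turns the resulting inequalities into weights $y_{s,t}$. A repair system is fixed in Lemmas 2 and 3.

**Lemma 2.** *There are observations $X^1,\dots,X^E$ of $\mathcal E$ such that the numbers $\theta_b=D(X^b)$ satisfy*
$$\sum_{b=1}^E\theta_b=\sum_{i\in\mathcal E}H(W_i),\qquad\sum_{b=1}^E(b-1)\theta_b\le\sum_{i<j\le E}H(S_{ij}),\tag{7}$$
*and such that, for every cluster node $j$,*
$$\sum_{b=1}^E\rho_j(X^b)\le\sum_{i\in\mathcal E}H(S_{ij}).\tag{8}$$

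*Proof.* Let $X^1$ be constant. Let $X^{b+1}$ be the refinement of $X^b$, taken with $J=\mathcal E$ and $P=\emptyset$. Put $U_b=\sum_{i\in\mathcal E}H(W_i|X_i^b)$. Lemma 1(a) gives $\theta_b=U_b-U_{b+1}$.

Suppose that $H(W_i|X^b_i)=0$ for all $i<b$. Then Lemma 1(b) gives $H(W_j|X_j^{b+1})=0$ for all $j\le b$. By induction, $U_{E+1}=0$. Therefore
$$\sum_b\theta_b=U_1,\qquad\sum_b(b-1)\theta_b=\sum_{b=1}^EU_{b+1}.$$
The first identity is the equality in (7).

Now sum Lemma 1(b) over $j\in\mathcal E$ and over the $E$ refinements. For each pair $(i,j)$, the terms $\Delta_{ij}$ telescope to at most $H(S_{ij})$. This proves the inequality in (7). Summing Lemma 1(c) over the refinements proves (8) in the same way. ∎

**Lemma 3.** *Let $J\subseteq\mathcal C$, and let $\widetilde X^1,\dots,\widetilde X^m$ be any observations of $\mathcal E$. Then*
$$\sum_{\substack{i,j\in J\\ i<j}}H(S_{ij})\ \ge\ \sum_{l=1}^m\Big[\sum_{j\in J}\big(H(W_j)-\rho_j(\widetilde X^l)\big)-l\big(N-D(\widetilde X^l)\big)\Big].\tag{9}$$

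*Proof.* Let $Y^{m+1}$ be the constant observation of $J$. For $l=m,m-1,\dots,1$, let $Y^l$ be the refinement of $Y^{l+1}$ against $\widetilde X^l$. Put $U_l=\sum_{j\in J}H(W_j|Y^l_j)$.

By Lemma 1(a) and (3), we have $U_{l+1}-U_l\le N-D(\widetilde X^l)$. Hence
$$U_l\ge\sum_{j\in J}H(W_j)-\sum_{l'=l}^m\big(N-D(\widetilde X^{l'})\big).$$
When these bounds are summed over $l$, the term with index $l'$ occurs $l'$ times. On the other hand, summing Lemma 1(b) and telescoping gives
$$\sum_{l=1}^mU_l\le\sum_{l=1}^m\sum_{j\in J}\rho_j(\widetilde X^l)+\sum_{\substack{i,j\in J\\ i<j}}H(S_{ij}).$$
The two estimates together give (9). ∎

**Remark 2.** For $E=0$ and $J=\mathcal C$, (9) is the inequality proved in [13]. In general, the observations $\widetilde X^l$ need not be related to one another. We may therefore choose the best one separately for each $l$.

**Lemma 4.** *Let $L\ge1$ and $\nu=LR$. Let $a,N\ge0$, $\theta_1,\dots,\theta_E\in[0,N]$ and $r_1,\dots,r_E\ge0$ be real numbers, and put $\theta_0=r_0=0$. Suppose that the function*
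$$\phi(x)=\max_{0\le b\le E}\big(a-r_b-x(N-\theta_b)\big)^+\tag{10}$$
*satisfies $\phi(1)=0$. Then there are weights $y\ge0$ with*
$$\langle1\rangle=N,\qquad\langle s\rangle=\nu a,\qquad\langle t\rangle=\sum_{b=1}^E\theta_b,$$
$$\big\langle\tbinom s2\big\rangle=\nu\sum_{l\ge1}\phi(l/\nu),\qquad\langle\chi(s)\rangle=LR^2\sum_{l\ge1}\phi(l/L),$$
$$\langle st\rangle\le\nu\sum_{b=1}^Er_b,\qquad\big\langle\tbinom t2\big\rangle\le\sum_{b=1}^E(b-1)\theta_b .$$

*Proof.* The slopes of $\phi$ define a distribution for $s$, and the numbers $\theta_b$ define one for $t$. We couple the two in opposite orders. The details are in Appendix B. ∎

**Theorem 1.** *For every repair system there are weights $y\ge0$ such that $\langle s+t-1\rangle=H(W)$ and*
$$\langle s\rangle=\sum_{j\in\mathcal C}H(W_j),\qquad\langle t\rangle=\sum_{i\in\mathcal E}H(W_i),$$
$$\big\langle\tbinom s2\big\rangle\le B_{\rm all},\qquad\langle\chi(s)\rangle\le B_{\rm cross},\qquad\langle st\rangle\le B_{\rm mix},\qquad\big\langle\tbinom t2\big\rangle\le B_{\rm sep}.$$
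*Here each $B$ is a sum of $H(S_{ij})$ over pairs $i<j$. The four sums run, respectively, over all pairs of cluster nodes, pairs of cluster nodes in different clusters, pairs of one separate and one cluster node, and pairs of separate nodes.*

*Proof.* Assume first that $L\ge1$. Take $X^1,\dots,X^E$ from Lemma 2, and let $X^0=W_{\mathcal E}$. Let $N$ be the redundancy, and define $\phi$ by (10) with
$$a=\frac1\nu\sum_{j\in\mathcal C}H(W_j),\qquad\theta_b=D(X^b),\qquad r_b=\frac1\nu\sum_{j\in\mathcal C}\rho_j(X^b).$$
By (3), $0\le\theta_b\le N$, so $\phi$ is nonincreasing.

Let $J$ be a random $v$-subset of $\mathcal C$ that contains every cluster node with the same probability. Apply (9) with $\widetilde X^l=X^{b(l)}$, for any fixed indices $b(l)$, and average over $J$. This gives
$$\mathbb E\sum_{\substack{i,j\in J\\ i<j}}H(S_{ij})\ge v\sum_{l=1}^m\Big[a-r_{b(l)}-\frac lv\big(N-\theta_{b(l)}\big)\Big].$$
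Choose each $b(l)$ to maximize its bracket. The indices $l$ with $\phi(l/v)>0$ form an initial segment, so taking the supremum over $m\ge0$ yields
$$v\sum_{l\ge1}\phi(l/v)\le\mathbb E\sum_{\substack{i,j\in J\\ i<j}}H(S_{ij}).\tag{11}$$

We use (11) three times.

- Let $J$ be one uniformly chosen cluster node. The right side is zero, so $\phi(1)=0$.
- Let $J=\mathcal C$. Then $\nu\sum_{l\ge1}\phi(l/\nu)\le B_{\rm all}$.
- Let $J$ contain one node from each cluster, chosen uniformly and independently. Each cross-cluster pair lies in $J$ with probability $R^{-2}$. Hence $LR^2\sum_{l\ge1}\phi(l/L)\le B_{\rm cross}$.

In addition, summing (8) over $j\in\mathcal C$ gives $\nu\sum_br_b\le B_{\rm mix}$. Lemma 4 and (7) now give the six stated relations. Finally,
$$\langle s+t-1\rangle=\sum_{i=1}^nH(W_i)-N=H(W).$$

If $L=0$, let $y_{0,t}$ be the measure of the set of $u\in[0,N]$ for which exactly $t$ of the numbers $\theta_b$ exceed $u$. Then $\langle1\rangle=N$, $\langle t\rangle=\sum_b\theta_b$ and $\langle\binom t2\rangle=\sum_{b<b'}\min\{\theta_b,\theta_{b'}\}\le\sum_b(b-1)\theta_b$. The claim follows from (7). ∎

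**Theorem 2.** *For $k=d=n-1$ and all $L,R,E,\alpha$ and $\beta_I\ge\beta_C$, the exact-repair capacity of the CSN-DSS is*
$$\mathbb C_{\rm ex}=\Gamma(L,E).$$
*It is achieved, in the limit of large scale, by binary layered codes whose layers have at most six types.*

*Proof.* A code with $d=n-1$ is a repair system with $H(W)=H(F)$. Divide the weights from Theorem 1 by $\lambda$. The result satisfies (2) and has objective value $H(F)/\lambda$. Hence $\mathbb C_{\rm ex}\le\Gamma(L,E)$.

Proposition 1 gives the reverse inequality. Its proof may start from a basic optimal solution of (2), which has at most six nonzero weights. ∎

## V. Tradeoffs for the cluster DSS and for one separate node

For the two topologies compared in [5], the linear program reduces to conditions on a single number $N$. Define
$$\phi_N(x)=\begin{cases}\max\{0,\ \alpha-xN\},&E=0,\\[2pt]\max\{0,\ \alpha-xN,\ \alpha-\beta_C-x(N-\alpha)\},&E=1.\end{cases}$$

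**Theorem 3.** *Let $k=d=n-1$, $L\ge1$ and $E\le1$. Then $\mathbb C_{\rm ex}=n\alpha-N^*$, where $N^*$ is the least $N$ such that $\phi_N(1)=0$ and*
$$\sum_{l=1}^{LR}\phi_N\Big(\frac l{LR}\Big)\le\frac{(R-1)\beta_I+(L-1)R\beta_C}2,\qquad\sum_{l=1}^L\phi_N\Big(\frac lL\Big)\le\frac{(L-1)\beta_C}2.\tag{12}$$

*Proof.* Suppose that $N$ satisfies these conditions. Then $N\ge\alpha$, because $\phi_N(1)=0$. Apply Lemma 4 with $a=\alpha$ and, if $E=1$, with $\theta_1=\alpha$ and $r_1=\beta_C$. It gives a feasible point of (2) with value $n\alpha-N$.

Conversely, let $y$ be optimal in (2). Increase $y_{1,0}$, and $y_{0,1}$ if $E=1$, until (2a) and (2b) are equalities. This changes neither the objective nor the other constraints. Put $N=\langle1\rangle$, so that $\Gamma(L,E)=n\alpha-N$.

For every $l\ge0$ we have $\langle(s-l)^+\rangle\ge\langle s-l\rangle=LR\alpha-lN$. If $E=1$, then (2e) also gives
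$$\langle(s-l)^+\rangle\ge\langle(1-t)(s-l)\rangle\ge LR(\alpha-\beta_C)-l(N-\alpha).$$
Thus $\langle(s-l)^+\rangle\ge LR\,\phi_N\big(l/(LR)\big)$. Taking $l=LR$ shows that $\phi_N(1)=0$. The inequalities (12) follow from (1), (2c) and (2d). ∎

For $E=0$, the result can be written in terms of the homogeneous $(v,v-1,v-1)$ capacity found in [13]:
$$C_v(\alpha,\beta)=\min\Big\{(v-1)\alpha,\ \min_{1\le m<v}\Big(\frac{m-1}{m+1}v\alpha+\frac{v(v-1)}{m(m+1)}\beta\Big)\Big\}.$$
Indeed, the sum $\sum_{l\ge1}(\alpha-lN/v)^+$ is the largest partial sum of the terms $\alpha-lN/v$. So the conditions $N\ge\alpha$ and $\sum_{l\ge1}(\alpha-lN/v)^+\le(v-1)\beta/2$ together say exactly that $v\alpha-N\le C_v(\alpha,\beta)$.

Hence the cluster DSS with $k=d=n-1$ has capacity
$$\mathbb C_{\rm ex}=\min\big\{C_n(\alpha,\bar\beta),\ (n-L)\alpha+C_L(\alpha,\beta_C)\big\},\qquad\bar\beta=\frac{(R-1)\beta_I+(n-R)\beta_C}{n-1}.\tag{13}$$
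The first term depends on the bandwidths only through their total, and the second only through $\beta_C$. The upper bound in (13) can also be obtained by applying the inequality of [13] twice. The full strength of Lemma 3 is used only when separate nodes are present.

## VI. Code constructions for arbitrary $k$ and $d$

A layer cannot be repaired if one of its other nodes is missing from the helper set. In this section we replace each layer by a code that tolerates this. Put
$$e=n-1-d,\qquad L_0=\big(L-1-\lceil e/R\rceil\big)^+,\qquad E_0=(E-1-e)^+ .$$
A set of $d$ nodes omits $e+1$ nodes, and a helper set of a cluster node omits $e$ nodes outside that cluster. This gives two facts.

- **(F1)** Every set of $d$ nodes contains at least $L_0R$ cluster nodes and at least $E_0$ separate nodes.
- **(F2)** Every helper set of a cluster node contains at least $L_0R$ nodes of other clusters.

Fix a finite field $\mathbb F$ such that $R$ divides $|\mathbb F|-1$ and $|\mathbb F|>\max\{n,\binom nk\}$.

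**Lemma 5.** *Let $L_0\ge1$ and $1\le h\le R$. There exist nonzero $\mathbb F$-spaces $Z\subseteq V$, subspaces $V_i\subseteq V$ for $i\in\mathcal C$, subspaces $V_{ij}\subseteq V_i$ for distinct $i,j$ in the same cluster, and linear maps $z_j:V_j\to Z$, with the following properties.*

*(i) Any $L_0R$ of the spaces $V_i$ span $V$.*

*(ii) For $v\in V_j$, we have $z_j(v)-v\in\sum_iV_{ij}$, where $i$ runs over the other nodes in the cluster of $j$.*

*(iii) The dimensions satisfy*
$$\frac{\dim V}{\dim Z}=h,\qquad\frac{\dim V_i}{\dim Z}=\frac h{L_0R},\qquad\frac{\dim V_{ij}}{\dim Z}=\frac{\binom h2}{L_0\binom R2}.$$

*Proof.* We combine a determinant code [10], written in the exterior algebra as in [18], with the evaluation points used by Tamo and Barg [19]. The details are in Appendix C. ∎

We call these data a **cluster component of size $h$**, and set $V_i=0$ for separate nodes.

When $E_0\ge1$ we also use a **separate component**, of size $1$. It has $Z=V=\mathbb F^{E_0}$. For $i\in\mathcal E$, the spaces $V_i$ are lines spanned by distinct Vandermonde vectors, so any $E_0$ of them span $V$. The maps $z_j$ are inclusions, and $V_i=0$ for cluster nodes.

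Now let $T$ be a nonempty node set of the smaller system with $L_0$ clusters and $E_0$ separate nodes. Suppose that $T$ has type $(s,t)$, and that its nonempty intersections with clusters have sizes $h_1,\dots,h_g$. Take one cluster component of each size $h_a$, together with $t$ separate components. We index these $m=g+t$ components by superscripts and put $\delta_T=\prod_a\dim Z^{(a)}$. They define the following code on all $n$ nodes.

**Encoding procedure.** The file is a tuple $(f_1,\dots,f_m)$. Here $f_a$ is a multilinear form on
$$Z^{(1)}\times\dots\times Z^{(a-1)}\times V^{(a)}\times Z^{(a+1)}\times\dots\times Z^{(m)},$$
and the tuple must satisfy
$$f_1+\dots+f_m=0\quad\text{on }Z^{(1)}\times\dots\times Z^{(m)}.\tag{14}$$
For each $a$, node $i$ stores the restriction of $f_a$ whose $a$-th argument lies in $V_i^{(a)}$.

By (iii), the forms have $|T|\delta_T$ coefficients in total, and (14) imposes $\delta_T$ independent conditions. The file therefore has $(|T|-1)\delta_T$ symbols. By (F1) and the spanning properties, any $d$ nodes determine it.

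**Repair procedure.** Suppose that node $j$ fails, and consider an index $a$ with $V_j^{(a)}\ne0$. Fix all arguments other than the $a$-th in their spaces $Z^{(b)}$, and display only the $a$-th argument. For $v\in V_j^{(a)}$, equation (14) gives
$$f_a(v)=-f_a\big(z_j^{(a)}(v)-v\big)-\sum_{b\ne a}f_b\big(z_j^{(a)}(v)\big).\tag{15}$$

If $j$ is separate, the first term on the right is zero. Otherwise, each helper $i$ in the cluster of $j$ sends the restriction of $f_a$ whose $a$-th argument lies in $V_{ij}^{(a)}$. By (ii), these messages determine the first term.

Each remaining helper $i$ sends, for every $b\ne a$, the restriction of $f_b$ whose $b$-th argument lies in $V_i^{(b)}$ and whose $a$-th argument lies in $z_j^{(a)}(V_j^{(a)})$. By (F1) and (F2), the spaces $V_i^{(b)}$ of these helpers span $V^{(b)}\supseteq Z^{(b)}$. Their messages therefore determine the other terms of (15). Doing this for every $a$ restores node $j$ exactly.

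**Theorem 4.** *For every CSN-DSS of Section II-A, with arbitrary $k$ and $d$,*
$$\Gamma(L_0,E_0)-(d-k)\alpha\ \le\ \mathbb C_{\rm ex}\ \le\ \Gamma(L_0,E_0)+(d+1-L_0R-E_0)\alpha.\tag{16}$$
*The lower bound is achieved, in the limit of large scale, by linear codes. The two bounds differ by at most*
$$\big(d-k+2R-1+\min\{E,n-d\}\big)\alpha.\tag{17}$$

*Proof.* **Lower bound.** By (iii), the code built from $T$ uses at most $\delta_T$ times the following numbers of symbols. A fraction with zero numerator is read as zero.

| Resource | Symbols divided by $\delta_T$ |
|---|---|
| Storage of a cluster node | $s/(L_0R)$ |
| Storage of a separate node | $t/E_0$ |
| Message within a cluster | $\sum_{a\le g}\binom{h_a}2\big/\big(L_0\binom R2\big)$ |
| Message between nodes of different clusters | $2\sum_{a<b\le g}h_ah_b\big/(L_0R)^2$ |
| Message between a cluster node and a separate node, in either direction | $st/(L_0RE_0)$ |
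| Message between separate nodes | $t(t-1)/E_0^2$ |

Each entry is at most the fraction of the nodes, or of the pairs, of that kind in the smaller system that are contained in $T$. The two agree except in the fourth and sixth rows. In those rows the fractions have the smaller denominators $L_0(L_0-1)R^2$ and $E_0(E_0-1)$.

Take the weights $x_T$ of Proposition 1 for the smaller system, and use $\lfloor\lambda x_T/\delta_T\rfloor$ independent copies of the code built from $T$. Averaging (5) over each kind of node and pair shows that all budgets are met, counted in field symbols. The file space has dimension $M_0=\lambda\Gamma(L_0,E_0)-O(1)$ as $\lambda\to\infty$.

Any $d$ nodes determine the file. So, for each set of $k$ nodes, the files that vanish on it form a subspace of dimension at most $(d-k)\lambda\alpha$. A vector space over $\mathbb F$ is not a union of $\binom nk$ proper subspaces. We can therefore build, one basis vector at a time, a subspace of dimension at least $M_0-(d-k)\lambda\alpha$ that meets each of these kernels only in zero. Restricting the file to this subspace preserves repair and allows recovery from any $k$ nodes. Letting $\lambda\to\infty$ gives the lower bound.

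**Upper bound.** Let $\mathcal D_0$ consist of $L_0$ complete clusters and $E_0$ separate nodes. By (F1), $|\mathcal D_0|\le d$. Extend $\mathcal D_0$ to a set $\mathcal D$ of $d+1$ nodes. For each $j\in\mathcal D_0$, the set $\mathcal D\setminus\{j\}$ is a helper set, and we use the corresponding messages.

Conditioned on any value of $W_{\mathcal D\setminus\mathcal D_0}$, the messages from $\mathcal D\setminus\mathcal D_0$ are constants, so the nodes of $\mathcal D_0$ form a repair system. Apply Theorem 1 to each such conditional law, average the resulting weights, and divide by $\lambda$. Conditioning does not increase entropy, so we obtain a feasible point of the program defining $\Gamma(L_0,E_0)$. Hence
$$H(F)=H(W_{\mathcal D\setminus\mathcal D_0})+H(W_{\mathcal D_0}|W_{\mathcal D\setminus\mathcal D_0})\le\lambda(d+1-L_0R-E_0)\alpha+\lambda\Gamma(L_0,E_0).$$

**The gap.** We have $d+1-L_0R-E_0=(LR-e-L_0R)+(E-E_0)$. The first bracket is at most $R+R\lceil e/R\rceil-e\le2R-1$. The second equals $\min\{E,n-d\}$. ∎

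**Remark 3.** The gap (17) never exceeds $(n-k+2R-1)\alpha$. It is therefore $o(n)\alpha$ when $n-k=o(n)$ and $R=o(n)$, for any $d$, $E$ and bandwidths. When $k=d$ and $E\le1$, it is at most $2R\alpha$, however many clusters the system has. When $d-k$ is proportional to $k$, the gap is also proportional to $k\alpha$, and Theorem 4 does not determine the leading term of the capacity.

## VII. Comparison of exact and functional repair

**Example 1.** Take $L=3$, $R=2$, $E=1$ and $k=d=6$, with $\alpha=4$, $\beta_C=1$ and $\beta_I\ge1$. By [5, Theorem 3], $\mathbb C_{\rm fun}=\sum_i\min\{\alpha,w_i\}$, where the weights $w_i$ are
$$\beta_I+5,\quad\beta_I+4,\quad\beta_I+3,\quad3,\quad2,\quad1.$$
Thus $\mathbb C_{\rm fun}=18$ for every $\beta_I\ge1$.

In Theorem 3, the second inequality of (12) is equivalent to $N\ge10$. For $10\le N\le13$, the first inequality reads
$$\Big(4-\frac N6\Big)+\frac{13-N}3\le\frac{\beta_I+4}2,$$
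which is $N\ge38/3-\beta_I$. Hence
$$\mathbb C_{\rm ex}=\min\{46/3+\beta_I,\ 18\}.$$
Extra intra-cluster bandwidth has no value here under functional repair. Under exact repair it raises the capacity from $49/3$ to $18$, and the min-cut value is reached exactly when $\beta_I\ge8/3$. At $\beta_I=8/3$, an optimal solution of (2) is $y_{3,0}=6$ and $y_{2,1}=y_{1,1}=2$.

**Example 2.** Let $q\ge3$. Take $R=2$, $E=0$, $k=d=2q+1$ and any $L\ge q+1$, with $\alpha=\beta_I=1$ and $\beta_C=2/(q-1)$. Then $L_0=q$. For the system with $q$ clusters, both terms in (13) equal $5q/3$. Theorem 4 therefore gives
$$\frac{5q}3\le\mathbb C_{\rm ex}\le\frac{5q}3+2 .$$
The formula of [4], [5] gives
$$\mathbb C_{\rm fun}=q+1+\sum_{i=1}^q\min\Big\{1,\frac{2i}{q-1}\Big\}=\frac{7q}4+O(1).$$
As $q$ grows, the min-cut overestimates the exact-repair capacity by a constant fraction. The codes of Section VI stay within the storage of two nodes of that capacity.

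## VIII. Conclusions

For $k=d=n-1$, we determined the exact-repair capacity of a DSS with equal clusters and any number of separate nodes, for all storage sizes and all bandwidths $\beta_I\ge\beta_C$. Binary layered codes are optimal among all codes, provided that a suitable fraction of the layers is packed into clusters. For other $k$ and $d$, a multilinear construction and the same converse determine the capacity within the gap (17).

The exact capacity for $k<n-1$ remains open. For $k<d$, that problem includes the homogeneous tradeoff for nonlinear codes as the case $L=0$. Clusters of several different sizes are also not covered, since Lemma 4 couples only two kinds of nodes.

## Appendix A. Proof of Lemma 1

Given $W_{P^c}$, the observation $Y$ is independent of $(W_P,X)$. We use this in parts (a) and (b).

**Part (a).** By (4) and the chain rule,
$$\sum_{j\in J}H(W_j|Y'_j)=\sum_{j\in J}H(W_j|\Omega_j)=H(W_J|X,Y,W_O).$$
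Also,
$$H(W_P,W_J|X,Y,W_O)=H(W_J|X,Y,W_O)+H(W_P|X,W_{P^c}).$$
Substituting these identities into the definition of $D(X,Y)$ proves (a).

**Part (b).** Let $J^-=\{i\in J:i<j\}$ and $\Sigma=(S_{Pj},S_{J^-j})$. The tuple $\Omega_j$ determines all the other messages to $j$, so $(\Sigma,\Omega_j)$ determines $W_j$. Hence
$$H(W_j|Y'_j)=H(W_j|\Omega_j)=H(\Sigma|\Omega_j)-H(\Sigma|\Omega_j,W_j).$$
Since $\Omega_j$ contains $X$ and $Y$,
$$H(\Sigma|\Omega_j)\le\sum_{i\in P}H(S_{ij}|X_i)+\sum_{i\in J^-}H(S_{ij}|Y_i).$$

Expand $H(\Sigma|\Omega_j,W_j)$ by the chain rule, taking the senders in $J^-$ in decreasing order and $S_{Pj}$ last. In the term of a sender $i\in J^-$, all conditioning variables are functions of $\Omega_i$. In the last term, they are functions of $(X,Y,W_{P^c})$. Therefore
$$H(\Sigma|\Omega_j,W_j)\ge\sum_{i\in J^-}H(S_{ij}|\Omega_i)+H(S_{Pj}|X,W_{P^c}).$$
Because $S_{ij}$ is a function of $W_i$, (4) gives $H(S_{ij}|\Omega_i)=H(S_{ij}|Y'_i)$. Subtracting the two estimates proves (b).

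**Part (c).** Here $O=J^c$. The chain rule in decreasing order gives
$$H(S_{Jj}|Y,W_{J^c})\ge\sum_{i\in J}H(S_{ij}|\Omega_i)=\sum_{i\in J}H(S_{ij}|Y'_i).$$
Substituting this into the definition of $\rho_j(Y)$ proves (c). ∎

## Appendix B. Proof of Lemma 4

Put $\Phi(l)=\nu\phi(l/\nu)$. This function is convex, and its slopes lie in $[-N,0]$. It satisfies $\Phi(0)=\nu a$, and $\Phi(l)=0$ for $l\ge\nu$. The differences $A_l=\Phi(l-1)-\Phi(l)$ therefore satisfy
$$N\ge A_1\ge\dots\ge A_\nu\ge0.$$
For $u\in[0,N]$, define
$$s(u)=\#\{1\le l\le\nu:A_l>u\},\qquad t(u)=\#\{1\le b\le E:u>N-\theta_b\}.$$
Let $y_{s,t}$ be the measure of the set on which $(s(u),t(u))=(s,t)$.

**The moments of $t$.** By construction, $\langle1\rangle=N$ and $\langle t\rangle=\sum_b\theta_b$. Moreover,
$$\big\langle\tbinom t2\big\rangle=\sum_{1\le b<b'\le E}\min\{\theta_b,\theta_{b'}\}\le\sum_{b'=1}^E(b'-1)\theta_{b'} .$$

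**The moments of $s$.** For every integer $l\ge0$,
$$\langle(s-l)^+\rangle=\sum_{l'>l}A_{l'}=\Phi(l).$$
The case $l=0$ gives $\langle s\rangle=\nu a$. By (1),
$$\big\langle\tbinom s2\big\rangle=\sum_{l\ge1}\Phi(l)=\nu\sum_{l\ge1}\phi(l/\nu),\qquad\langle\chi(s)\rangle=R\sum_{l\ge1}\Phi(lR)=LR^2\sum_{l\ge1}\phi(l/L).$$

**The mixed moment.** Fix $b\ge1$, and put $u_b=N-\theta_b$ and $l=s(u_b)$. Since $s(u)$ is nonincreasing,
$$\Phi(l)=\int_0^{u_b}\big(s(u)-l\big)\,du=\nu a-\int_{u_b}^Ns(u)\,du-lu_b .$$
On the other hand, (10) gives $\Phi(l)\ge\nu(a-r_b)-lu_b$. Hence $\int_{u_b}^Ns(u)\,du\le\nu r_b$. Summing over $b$ yields
$$\langle st\rangle=\sum_{b=1}^E\int_{u_b}^Ns(u)\,du\le\nu\sum_{b=1}^Er_b .\qquad∎$$

## Appendix C. Proof of Lemma 5

**The spaces.** Assign to the $L$ clusters distinct cosets of the group of $R$-th roots of unity in $\mathbb F^*$. Label the nodes $i$ of each cluster by the elements $\xi_i$ of its coset. Put
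$$u_i=(1,\xi_i^R,\dots,\xi_i^{(L_0-1)R})\in\mathbb F^{L_0},\qquad p_i=(1,\xi_i,\dots,\xi_i^{R-1})\in\mathbb F^R .$$
The vector $u_i$ depends only on the cluster of $i$. Let $\tau:\mathbb F^R\to Q=\mathbb F^{R-1}$ delete the last coordinate, and put $w_i=\tau(p_i)$. Any $R-1$ of the vectors $w_i$ form a basis of $Q$.

Let $G=\bigwedge^{h-1}Q$. Define $\partial:\bigwedge^hQ\to Q\otimes G$ by
$$\partial(q_1\wedge\dots\wedge q_h)=\sum_{a=1}^h(-1)^{a-1}q_a\otimes(q_1\wedge\dots\wedge\widehat{q_a}\wedge\dots\wedge q_h),$$
where the hat marks an omitted factor. The right side is alternating, so $\partial$ is well defined. It is injective, because distinct standard basis elements have nonzero images with disjoint supports.

Let $Z_0\subseteq\mathbb F^R\otimes G$ be the preimage of $\operatorname{im}\partial$ under $\tau\otimes\mathrm{id}$. Then
$$\dim Z_0=\binom{R-1}{h-1}+\binom{R-1}h=\binom Rh .$$
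Define
$$V=\mathbb F^{L_0}\otimes\mathbb F^R\otimes G,\qquad Z=\mathbb F^{L_0}\otimes Z_0,$$
$$V_i=u_i\otimes p_i\otimes G,\qquad V_{ij}=u_i\otimes p_i\otimes G_j,$$
where $G_j=w_j\wedge\bigwedge^{h-2}Q$. For $h=1$ we set $G_j=0$.

**Property (i).** The vector $u_i\otimes p_i$ lists the powers $1,\xi_i,\dots,\xi_i^{L_0R-1}$. Any $L_0R$ of these Vandermonde vectors form a basis of $\mathbb F^{L_0}\otimes\mathbb F^R$, which proves (i).

**Property (ii).** For $\gamma\in G$, the formula for $\partial$ shows that $\partial(w_j\wedge\gamma)-w_j\otimes\gamma$ lies in $Q\otimes G_j$. The vectors $w_i$ of the other nodes in the cluster of $j$ form a basis of $Q$. So there are linear maps $A_{ij}:G\to G_j$ with
$$\partial(w_j\wedge\gamma)=w_j\otimes\gamma+\sum_iw_i\otimes A_{ij}\gamma .$$
It follows that $p_j\otimes\gamma+\sum_ip_i\otimes A_{ij}\gamma$ lies in $Z_0$. Since $u_i=u_j$ within the cluster, the map
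$$z_j(u_j\otimes p_j\otimes\gamma)=u_j\otimes p_j\otimes\gamma+\sum_iu_i\otimes p_i\otimes A_{ij}\gamma$$
takes values in $Z$ and satisfies (ii).

**Property (iii).** The dimensions are
$$\dim Z=L_0\tbinom Rh,\qquad\dim V=L_0R\tbinom{R-1}{h-1},\qquad\dim V_i=\tbinom{R-1}{h-1},\qquad\dim V_{ij}=\tbinom{R-2}{h-2}.$$
These give the stated ratios. ∎
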